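# ADAM AND ADAMAX: THE OPTIMAL EXPONENT FOR STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the convergence of Adam depends on the exponent in its denominator. Adam and AdaMax are the cases $p=2$ and $p=\infty$ of a family of methods that divide by an $L^p$ average of past gradients. For every $p\in[1,\infty]$ and $q\in(1,\infty]$, we find the best worst-case rate of this method on smooth objectives whose gradient noise has a bounded $q$-th moment. The upper and lower bounds match up to logarithmic factors. Under finite variance, Adam is the only member of the family with rate $T^{-1/4}$, and the best rate of AdaMax is exactly $(\log T)^{-1/4}$. AdaMax thus needs exponentially more steps than Adam, even on convex problems in two variables with i.i.d. additive noise. For heavier tails the unique best exponent is $p=q$. Finally, we extend the lower bounds to general symmetric norms and to arbitrary stepsize schedules.

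## 1 INTRODUCTION

Adaptive gradient methods divide each coordinate of the update by an estimate of the size of its gradient. Adam (Kingma & Ba, 2015) uses a root mean square. Its authors observed that any $L^p$ average could take this role, and obtained AdaMax in the limit $p\to\infty$. All of these methods are invariant to rescaling of the gradients and have the same memory cost, and AdaMax has the tightest control of its steps. These properties give no reason to prefer $p=2$, and the paper left open whether the choice matters.

We show that it does. The following table gives the number of steps needed to bring the expected gradient norm of a random iterate down to $\eta$. The objective is smooth, the noise has finite variance, and the stepsize and the decay rate of the denominator are tuned optimally. Each entry is both an upper and a lower bound, with logarithmic factors omitted in the first four.

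| $1\le p\le \frac43$ | $\frac43\le p<2$ | $p=2$ (Adam) | $2<p<\infty$ | $p=\infty$ (AdaMax) |
|---|---|---|---|---|
| $\eta^{-8}$ | $\eta^{-2p/(p-1)}$ | $\eta^{-4}$ | $\eta^{-2p}$ | $\exp(\Theta(\eta^{-4}))$ |

Section 2 defines the family and the problem class, and section 3 explains the mechanisms behind these rates. Section 4 gives the rate for every exponent and every noise moment. Section 6 shows that stepsize schedules do not repair AdaMax, and that Adam's square-root scaling is necessary in a much larger class of denominators. All proofs are in the appendix.

---

**Algorithm 1:** The $L^p$ family of Kingma & Ba (2015), with bias correction. Vector operations act on each coordinate. Adam is the case $p=2$, $\beta_2=\rho^2$. AdaMax is the case $p=\infty$, $\beta_2=\rho$, originally stated with $\epsilon=0$.

**Require:** $p\in[1,\infty]$, stepsize $\alpha>0$, decay rates $\beta_1\in[0,1)$ and $\rho\in(0,1)$, offset $\epsilon\ge0$, initial point $\theta_0$
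  $m_0\leftarrow0$, $u_0\leftarrow 0$
  **for** $t=1,\dots,T$ **do**
    Receive a stochastic gradient $g_t$ at $\theta_{t-1}$
    $m_t\leftarrow\beta_1m_{t-1}+(1-\beta_1)g_t$ and $\widehat m_t\leftarrow m_t/(1-\beta_1^t)$
    $u_t\leftarrow\|(\rho u_{t-1},g_t)\|_p$ and $\widehat u_t\leftarrow u_t/\|(1,\rho,\dots,\rho^{t-1})\|_p$
    $\theta_t\leftarrow\theta_{t-1}-\alpha\,\widehat m_t/(\widehat u_t+\epsilon)$
  **end for**

---

## 2 ALGORITHM

Algorithm 1 lists the method. Fix a dimension $d\ge2$, and let $\mathbb E_t$ denote expectation given everything before $g_t$ is drawn. A problem in the class $\mathcal P_q$, for $q\in(1,\infty]$, consists of:

- a function $f:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and $f(\theta_0)-\inf f\le1$;
- an oracle $g_t=\nabla f(\theta_{t-1})+\xi_t$ with $\mathbb E_t\xi_t=0$ and $\mathbb E_t|\xi_{t,i}|^q\le1$ for each coordinate $i$.

For $q=\infty$ the moment condition means $|\xi_{t,i}|\le1$. The law of $\xi_t$ may depend on the past. We measure performance by

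$$\mathrm{Err}_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_{t-1})\|_1 .$$

We always assume $\beta_1\le\rho$. This includes the default settings of both methods. Outside this range, the steps at $\epsilon=0$ can grow exponentially with $t$.

The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve positive constants that depend only on $p,q,\beta_1,d$. The symbol $\lessapprox$ also hides powers of $\Lambda=\log T$. Throughout, $T$ is sufficiently large.

### 2.1 THE UPDATE RULE

Define the *memory* $N=\min\{T,\lceil1/(1-\rho)\rceil\}$ and put $n_t=\min\{t,N\}$. Unrolling the recursions gives

$$\widehat m_t=\sum_{k\le t}\mu_{t,k}\,g_k,\qquad \widehat u_t=\omega_t\big\|(\rho^{t-k}g_k)_{k\le t}\big\|_p, \tag{1}$$

where $\mu_{t,k}=\beta_1^{t-k}/\sum_{i<t}\beta_1^i$ and $\omega_t=\|(\rho^i)_{0\le i<t}\|_p^{-1}\asymp n_t^{-1/p}$. Thus $\widehat m_t$ is a convex combination of past gradients. The denominator $\widehat u_t$ is a norm of them, monotone in their absolute values and equal to one on $(1,\dots,1)$.

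Write

$$r_t=\frac1{\widehat u_t+\epsilon},\qquad \Delta_t=\widehat m_tr_t,\qquad w_t=g_tr_t .$$

Then $|w_t|\le 1/\omega_t\le N^{1/p}$. For $k\le t$ we have $\omega_k/\omega_t\le t/k$, and so $r_t\le(1+t-k)\rho^{k-t}r_k$. Hence, once $N$ exceeds a constant,

$$\mu_{t,k}\,r_t\lesssim\gamma^{t-k}r_k,\qquad \gamma=(1+\beta_1)/2. \tag{2}$$

## 3 THE EFFECT OF THE EXPONENT

Two numbers appear throughout:

$$s=1-\frac1q,\qquad a=\Big(\frac1q-\frac1p\Big)_+ .$$

We explain them informally here. The moment condition allows a noise spike of size $N^{1/q}$ about once every $N$ steps. Such spikes have two effects.

First, they can carry a mean of size $N^{-s}$. A coordinate whose slope is this small can therefore show the wrong sign nearly all the time. By scale invariance it then moves uphill at full speed, and adds about $\alpha N^{-s}$ to the objective per step.

Second, they can raise the denominator to $N^a$. A coordinate with slope $\eta$ then removes only $\alpha\eta^2N^{-a}$ from the objective per step.

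The two effects can occur in different coordinates at once, and they balance at $\eta^2=N^{a-s}$. A longer memory helps at a polynomial rate only if $a<s$. For AdaMax under finite variance, $a=s=1/2$. Its only gain comes from the $N\log N$ steps that the uphill coordinate needs to forget each spike, and this produces the logarithmic rate.

Small exponents have a different weakness. After a quiet period, a single step can have length $\alpha N^{1/p}$. The method can then cross a steep uphill slope before the noise reveals its sign.

## 4 CONVERGENCE ANALYSIS

Fix $\beta_1\in[0,1)$. We take $\epsilon=T^{-4}$, so that the offset serves only as a numerical safeguard. Define the best worst-case error of exponent $p$ by

$$\mathcal E_T(p,q)=\inf_{\alpha,\,\rho}\ \sup_{\mathcal P_q}\ \mathrm{Err}_T .$$

**Theorem 4.1.** *For all $p\in[1,\infty]$ and $q\in(1,\infty]$,*

$$T^{-\kappa(p,q)}\lessapprox\mathcal E_T(p,q)\lessapprox T^{-\kappa(p,q)},$$

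*where*

$$\kappa(p,q)=\begin{cases}\dfrac{(1+1/p-2/q)_+}{\max\{2,\,4s\}}, & p\ge q,\\[3mm] \dfrac14, & 2\le p\le q,\\[3mm] \max\Big\{\dfrac{p-1}{2p},\ \dfrac{s}{2+4s}\Big\}, & p<\min\{2,q\}.\end{cases}$$

*If $2/q>1+1/p$, then $\mathcal E_T(p,q)\ge c$.*

AdaMax under finite variance lies on the boundary $2/q=1+1/p$. There we determine the logarithm as well.

**Theorem 4.2.** *We have $\mathcal E_T(\infty,2)\asymp(\log T)^{-1/4}$. Moreover, there is an absolute constant $c>0$ with the following property. For every $\alpha>0$, $\beta_1\le\rho$ and $0\le\epsilon\le c(T\log T)^{-1/2}$, some convex problem in $\mathcal P_2$, in two variables and with i.i.d. additive noise, makes AdaMax satisfy*

$$\mathbb E\|\nabla f(\theta_t)\|_1\ge c\,(\log T)^{-1/4}\qquad\text{for all }T/2\le t\le T .$$

Whenever $q\le\min\{2,p\}$, the lower bound in Theorem 4.1 likewise uses a convex problem with i.i.d. additive noise and is uniform in $\beta_1$. In this range, tuning the momentum does not improve the exponent.

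Maximizing $\kappa$ over $p$ identifies the best method.

**Corollary 4.3.** *For $q\le2$, the unique maximizer of $\kappa(\cdot,q)$ is $p=q$, with value $(q-1)/(2q)$. For $q\ge2$, the maximizers are the exponents $p\in[2,q]$, with value $1/4$. The only exponent with $\kappa(p,q)>0$ for every $q>1$ is $p=1$.*

In particular, Adam and AdaMax have the same exponent under bounded noise. An analysis that assumes bounded gradients cannot detect the separation.

## 5 RELATED WORK

Reddi et al. (2018) showed that rare large gradients can drive Adam in the wrong direction, and Heilman & Mohanty (2026) give online counterexamples for all decay rates. Our Lemma 8.6 uses the mechanism of Reddi et al. in one coordinate. Such examples do not by themselves rank the exponents, since Adam recovers when its memory grows with $T$.

**Adam under finite variance:** Rates of order $T^{-1/4}$, up to logarithms, are known for Adam with bounded gradients (Défossez et al., 2022) and with bounded variance (Wang et al., 2023). They match the dimension-free lower bound of Arjevani et al. (2023). The upper bound at $p=q=2$ is therefore not new. Like these analyses, and following Ward et al. (2019), we compare the denominator with a predictable substitute. We control the difference through the relative increments of the denominator, which works for every $p$.

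**Heavy tails:** For $q<2$, clipping attains the exponent $(q-1)/(3q-2)$ (Zhang et al., 2020). By Corollary 4.3, no member of the family attains it in our setting. Liu (2026) proved that AdaGrad converges for $q>4/3$, which is the threshold that Theorem 4.1 gives at $p=2$. Kim (2026) showed that remembered spikes slow Adam down, which is the second effect of section 3. Kim & Fan (2026) prove a lower bound with exponent $(q-1)/(2q)$ for Adam with a shared offset. The preprint arXiv:2612.33258 finds sharp rates and a threshold at $q=6/5$ for Adam in a different parameter regime, with prescribed moment coefficients. These results concern square-based denominators. Our contribution is the dependence on $p$.

**AdaMax:** Ibragimov & Jentzen (2026) treat AdaMax within a general convergence theory for bounded trajectories of gradient methods. We know of no earlier sharp stochastic rate for AdaMax, and no earlier exponential separation from Adam.

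**Hard functions:** Shaping an objective between the points that a method will visit is a standard device (Cartis et al., 2010; Drori & Shamir, 2020). We use it in Lemma 8.7.

## 6 EXTENSIONS

### 6.1 OTHER NORMS

One could replace the $L^p$ average by an Orlicz norm, or by the mean of the largest few gradient magnitudes. Suppose that $\widehat u_t=\|(g_1,\dots,g_t)\|_{(t)}$, where each $\|\cdot\|_{(t)}$ is a norm that is invariant under permutations and sign changes and equals one on $(1,\dots,1)$. Let $\omega_t=\|(1,0,\dots,0)\|_{(t)}$ be the weight of a single gradient, and assume that it is nonincreasing in $t$.

**Theorem 6.1.** *For every such family of norms, every $\alpha>0$ and $\epsilon=T^{-4}$,*

$$\sup_{\mathcal P_2}\mathrm{Err}_T^2\gtrsim\max\Big\{\omega_T,\ \frac1{T\,\omega_{\lfloor T/2\rfloor}}\Big\}.$$

The rate $T^{-1/4}$ therefore forces $\omega_t$ to be of order $t^{-1/2}$, as it is for the root mean square. Logarithmic losses in the rate allow only logarithmic deviations.

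### 6.2 STEPSIZE SCHEDULES

Now let AdaMax use a stepsize $\alpha_t$ at step $t$.

**Theorem 6.2.** *For every deterministic schedule $\alpha_1,\dots,\alpha_T>0$, every $\beta_1\le\rho$ and every $0\le\epsilon\le T^{-4}$, some problem in $\mathcal P_2$ in two variables makes AdaMax satisfy $\mathbb E\|\nabla f(\theta_T)\|_1\ge c(\log T)^{-3/4}$.*

## 7 CONCLUSION

We have found the worst-case rate, up to logarithms, of every method in the family that contains Adam and AdaMax. An exponent above $q$ lets noise inflate the denominator, and an exponent below $\min\{2,q\}$ permits steps that are too long. Under finite variance only Adam avoids both. These conclusions concern a fixed batch size and a negligible offset, and the hard problems depend on the horizon and the hyper-parameters. Growing batches and large offsets are not covered.

## 8 APPENDIX

### 8.1 CONVERGENCE PROOF

In this subsection $\alpha\le1$, $\epsilon=T^{-4}$ and $\rho=1-1/N$, where $N\le T$ is an integer that grows as a positive power of $T$. Write $\nabla_t=\nabla f(\theta_{t-1})$. Scalar statements refer to a single coordinate. Put

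$$\langle X\rangle=\frac1T\sum_{t\le T}\sum_{i\le d}\mathbb E X_{t,i}.$$

Since $\|\nabla_1\|_2\le\sqrt2$ and $|\Delta_t|\lesssim N$ by (2), we always have $|\nabla_t|\lesssim T^2$.

Let $\tilde r_k=1/(\rho\,\omega_ku_{k-1}+\epsilon)$ be the value that $r_k$ would take if $g_k$ were zero. Define the relative increment $j_k=1-r_k/\tilde r_k\in[0,1]$.

**Lemma 8.1.** *For every interval $I$ of steps that ends at $t$,*
$$\sum_{k\in I}j_k\lesssim |I|/N+\Lambda+\log(1+\widehat u_t).$$
*In particular $\langle j\rangle\lesssim1/N+\Lambda/T$. For $p<\infty$ we also have*
$$|w_k|^p\le pNj_k,\qquad\langle|w|^p\rangle\lesssim\Lambda,\qquad\langle w^2\rangle\lesssim\Lambda N^{(2/p-1)_+}.$$

*Proof.* With $\omega_0=1$ and $\widehat u_0=0$,
$$j_k\le\log\frac{\tilde r_k}{r_k}\le\log\frac{\widehat u_k+\epsilon}{\widehat u_{k-1}+\epsilon}+\log\frac{\omega_{k-1}}{\omega_k}+\log\frac1\rho .$$
Summing gives the first claim. The second follows by Jensen's inequality, since $\mathbb E\widehat u_T\lesssim T^3$.

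With $A=\rho\,\omega_ku_{k-1}$ we have $\omega_k^p|g_k|^p=\widehat u_k^p-A^p\le p\,\widehat u_k^{p-1}(\widehat u_k-A)$. Multiplying by $r_k^p$ gives $\omega_k^p|w_k|^p\le pj_k$, and the bound on $\langle|w|^p\rangle$ follows. For the last claim, use Jensen's inequality when $p\ge2$ and $|w_k|\le N^{1/p}$ when $p<2$. □

Let $Z_k=\sum_{t=k}^T\mu_{t,k}r_t$ be the total weight that $g_k$ receives. By (2) and $\mu_{k,k}\ge1-\beta_1$, we have $Z_k\asymp r_k$.

**Lemma 8.2.** $\langle\nabla\, g\,Z\rangle\le 1/(\alpha T)+C\alpha\langle w^2\rangle$.

*Proof.* Smoothness gives $\sum_t\nabla_t^\top\Delta_t\le1/\alpha+\frac\alpha2\sum_t\|\Delta_t\|_2^2$. By (2) we have $\|\Delta_t\|_2\lesssim\sum_{k\le t}\gamma^{t-k}\|w_k\|_2$, so $\sum_t\|\Delta_t\|_2^2\lesssim\sum_t\|w_t\|_2^2$.

Expand $\Delta_t$ by (1), and replace $\nabla_t$ by $\nabla_k$ in the term that contains $g_k$. Since $\|\nabla_t-\nabla_k\|_2\le\alpha\sum_{l=k}^{t-1}\|\Delta_l\|_2$, the total error is at most
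$$C\alpha\sum_{k\le l}\gamma^{l-k}\|w_k\|_2\|\Delta_l\|_2\lesssim\alpha\sum_k\|w_k\|_2^2 .\qquad\square$$

We next compare $Z_k$ with a predictable quantity. For $k\le t+1$ put
$$r_t^{(k)}=1/(\omega_t\rho^{t-k+1}u_{k-1}+\epsilon).$$
This is the value that $r_t$ would take if $g_k,\dots,g_t$ were zero. Let $\tilde Z_k=\sum_{t=k}^T\mu_{t,k}r_t^{(k)}$. As in (2), $\mu_{t,k}r_t^{(k)}\lesssim\gamma^{t-k}\tilde r_k$, so $\tilde Z_k\asymp\tilde r_k$.

Because $\omega_t\rho^{t-l}\le\omega_l$, we have $1-j_l\le r_t^{(l+1)}/r_t^{(l)}\le1$ for $l\le t$. Hence $0\le 1-r_t/r_t^{(k)}\le\sum_{l=k}^tj_l$. The variable $j_k^*=1-Z_k/\tilde Z_k\in[0,1]$ therefore satisfies $j_k^*\lesssim\sum_{l=k}^T\gamma^{l-k}j_l$.

Set $J_k=\mathbb E_kj_k^*$ and $B_k=\mathbb E_k|\xi_kj_k^*|$. Summation, Hölder's inequality and $\mathbb E_k\xi_k=0$ give, respectively,

$$\langle J\rangle\lesssim\langle j\rangle,\qquad B_k\le J_k^s,\qquad \mathbb E_k[\nabla_kg_kZ_k]\ge\tilde Z_k\big((1-J_k)\nabla_k^2-|\nabla_k|B_k\big). \tag{3}$$

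For a large constant $C_0$, define
$$b_k=|\nabla_k|\,\mathbf 1\{|\nabla_k|>C_0J_k^s\},\qquad Q_k=\frac{b_k^2}{\widehat u_{k-1}+\epsilon+b_k}.$$
Let $\ell_k\ge0$ be the negative part of $\mathbb E_k[\nabla_kg_kZ_k]$.

**Lemma 8.3.** *If $b_k>0$, then $\mathbb E_k[\nabla_kg_kZ_k]\gtrsim Q_k$, and so $\ell_k=0$. In all cases,*
$$\ell_k\lesssim|\nabla_k|\min\{\mathbb E_k|w_k|,\ \tilde r_kB_k\}. \tag{4}$$

*Proof.* Inequality (4) follows from $Z_k\asymp r_k$ and (3). Suppose that $b_k>0$. If $J_k\le1/2$, the claim follows from (3), since $\tilde r_k\ge r_{k-1}$.

Otherwise $|\nabla_k|>C_0/2$, and by symmetry we may take $\nabla_k>0$. Given the past, $w_k=\Phi(g_k)$ for an odd nondecreasing function $\Phi$ such that $\Phi(z)/z$ is nonincreasing on $z>0$. With conditional probability at least $1/2$ we have $g_k\ge\nabla_k/2$. If $g_k<0$, then $|\xi_k|\ge\max\{|g_k|,\nabla_k\}$, so $|w_k|\le2\Phi(\nabla_k/2)|\xi_k|/\nabla_k$. Using $Z_k\asymp r_k$,
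$$\mathbb E_k[g_kZ_k]\ge(c-C/\nabla_k)\,\Phi(\nabla_k/2).$$
Choose $C_0$ large and use $\Phi(z)\ge z/(\widehat u_{k-1}+\epsilon+z)$. □

Lemmas 8.2 and 8.3 together give

$$\langle Q\rangle\lesssim\frac1{\alpha T}+\alpha\langle w^2\rangle+\langle\ell\rangle. \tag{5}$$

**Lemma 8.4.** *For every $\delta\in(0,1]$,*
$$\mathrm{Err}_T\lesssim\langle J\rangle^s+\delta\big(N^a+\Lambda^2N^{1-1/p}\langle Q\rangle\big)+\langle Q\rangle/\delta .$$
*For $p=\infty$ the factor $\Lambda^2$ can be omitted.*

*Proof.* According to whether $b_k$ exceeds $\delta(\widehat u_{k-1}+\epsilon)/2$, we find
$$b_k\le\delta(\widehat u_{k-1}+\epsilon)/2+3Q_k/\delta. \tag{6}$$
Since $|\nabla_k|\le b_k+C_0J_k^s$, it remains to prove that $\langle\widehat u\rangle\lesssim N^a+\Lambda^2N^{1-1/p}\langle Q\rangle$.

Applying (6) with a second parameter $\delta_0$ gives
$$|g_k|\le\max\{\delta_0\widehat u_{k-1},\,e_k\},\qquad e_k=C(1+|\xi_k|+Q_k/\delta_0).$$
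For $p<\infty$ take $\delta_0=1/\Lambda$. Then $u_k^p\le(\rho^p+\delta_0^p\omega_{k-1}^p)u_{k-1}^p+e_k^p$, and
$$\prod_{l=k}^{t-1}(\rho^p+\delta_0^p\omega_l^p)\le\rho^{p(t-k)}e^{C\delta_0(\Lambda+(t-k)/N)}\lesssim\rho^{p(t-k)/2}.$$
Therefore $\widehat u_t\lesssim\omega_t\|(\rho^{(t-k)/2}e_k)_{k\le t}\|_p$. For $p=\infty$ the same bound holds with $\delta_0=1/2\le\rho$.

For the part $1+|\xi_k|$ of $e_k$, bound the $p$-norm by the $\min\{p,q\}$-norm and use Jensen's inequality. Its contribution to $\mathbb E\widehat u_t$ is $O(n_t^a)$. For the part $Q_k/\delta_0$, use the $1$-norm together with
$$\sum_{t=k}^T\omega_t\rho^{(t-k)/2}\lesssim\Lambda N^{1-1/p}.$$
When $p=\infty$ this sum is $O(N)$. □

**Proof of the upper bound in Theorem 4.1.** If $\kappa=0$, let $\alpha\to0$. Otherwise we take $\alpha=N^s/T$ and choose $N$ so that $\langle Q\rangle\lessapprox N^{-s}$. Since $1-1/p-s\le a$, Lemma 8.4 with $\delta=N^{-(a+s)/2}$ then gives
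$$\mathrm{Err}_T\lessapprox N^{(a-s)/2}. \tag{7}$$

*First tuning, for $p\ge q$.* Take $N=\lceil T^{1/\max\{1,2s\}}\rceil$. Then $N^{2s+(2/p-1)_+}\lesssim T$, so the first two terms of (5) are $\lessapprox N^{-s}$. By Lemma 8.3, Hölder's inequality and Lemma 8.1,
$$\langle\ell\rangle\lesssim\langle J^s|w|\rangle\le\langle J\rangle^s\langle|w|^q\rangle^{1/q}\lessapprox N^{-s}.$$
For $p=\infty$ we use $|w|\le1$ here. Now (7) is the stated rate.

If $1<p<q$, then $\mathcal P_q\subset\mathcal P_p$. Applying this tuning with $q$ replaced by $p$ gives the exponent $\min\{(p-1)/(2p),1/4\}$.

*Second tuning, for $p<\min\{2,q\}$.* Take $N=\lceil T^{1/(1+2s)}\rceil$, so that $\alpha N\asymp N^{-s}$. Again the first two terms of (5) are $\lessapprox N^{-s}$. We claim that, outside an event of probability $O(T^{-2})$,
$$|\nabla_k|\lesssim\widehat u_{k-1}+\Lambda N^{-s}\quad\text{whenever }k>N\text{ and }|\nabla_k|\le C_0. \tag{8}$$

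We may assume that all $|\xi_t|\le T^3$. By Lemma 8.1 and (2), the sum of $\|\Delta_t\|_2$ over any $N$ consecutive steps is then $O(N\Lambda)$. So the gradient changes by $O(\Lambda N^{-s})$ during these steps.

Let $M=2(C_0+1)N^{1/q}$ and $X_l=\min\{|g_l|,M\}$. If $|\nabla_l|\le C_0+1$, then
$$\mathbb E_lX_l\ge|\nabla_l|-\mathbb E_l(|\xi_l|-M/2)_+\ge|\nabla_l|-N^{-s}.$$
Also $\mathbb E_le^{-X_l/M}\le e^{-\mathbb E_lX_l/(2M)}$ for every $l$. Markov's inequality and a union bound show that, with probability $1-O(T^{-2})$, every window $k-N\le l<k$ satisfies
$$\sum_l\mathbb E_lX_l\le2\sum_l|g_l|+6M\Lambda\lesssim N\widehat u_{k-1}+M\Lambda .$$
Dividing by $N$ proves (8).

Recall that $\ell_k=0$ unless $|\nabla_k|\le C_0$. By (4) and (8), for $k>N$ we have $\ell_k\lesssim J_k^s+\Lambda N^{-s}\mathbb E_k|w_k|$. The first $N$ steps contribute $O(N\Lambda/T)$ to $\langle\ell\rangle$. The exceptional event contributes $O(N/T^2)$. Thus $\langle\ell\rangle\lessapprox N^{-s}$, and (7) gives the exponent $s/(2+4s)$. □

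**Proof of the upper bound in Theorem 4.2.** Take $N=\lceil\sqrt T\rceil$ and $\alpha=T^{-1/2}$. Here $|w_k|\le1$ and $\langle J\rangle\lesssim1/N$. Only steps with $|\nabla_k|\le C_0$ contribute to $\langle \ell\rangle$.

If $J_k>1/2$, then $\ell_k\lesssim J_k$. If $J_k\le1/2$, then (3) shows that $\ell_k=0$ unless $|\nabla_k|\le2B_k$. So (4) gives $\ell_k\lesssim\min\{B_k,\tilde r_kB_k^2\}$. When $\widehat u_{k-1}>1$ this is $O(J_k)$. When $\widehat u_{k-1}\le1$ we use
$$B_k\le N^{1/4}J_k+P_k^{1/2},\qquad P_k=\mathbb P_k(|\xi_k|>N^{1/4}).$$

Let $I_k$ be the indicator of the predictable event $\{\widehat u_{k-1}\le1,\ |\nabla_k|\le C_0\}$. A step with $I_k=1$ and $|\xi_k|>N^{1/4}$ raises $\widehat u$ to at least $N^{1/4}/2$. The denominator then stays above one for $cN\log N$ steps. Hence $\langle IP\rangle\lesssim1/(N\log N)$, and by Cauchy–Schwarz,
$$\langle\ell\rangle\lesssim N^{-3/4}+(N\log N)^{-1/2}.$$
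By (5), $\langle Q\rangle\lesssim(N\log N)^{-1/2}$. Lemma 8.4 with $\delta=N^{-1/2}(\log N)^{-1/4}$ finishes the proof. □

### 8.2 LOWER BOUNDS

We use two coordinates $(x,y)$, started at the origin, and leave any others idle. It suffices to build problems whose smoothness, initial gap and noise level are bounded by a constant. Dividing the objective and the oracle by that constant puts the problem in $\mathcal P_q$, and is equivalent to multiplying $\epsilon$ by it. We therefore allow any $\epsilon\lesssim T^{-4}$.

Let $\varphi(z)=\int_0^z\min\{1,v_+\}\,dv$. All our objectives have the form
$$f(x,y)=\psi(x)+\varphi\big(2+\psi(x)+\eta y\big), \tag{9}$$
where $0<\eta\le1/2$, $\psi\ge0$, $\psi(0)\le1$, and $\psi'$ is $2$-Lipschitz with values in $[0,1]$. Such a function has bounded smoothness and initial gap, and it is convex if $\psi$ is. Moreover $\partial_xf\in[\psi',2\psi']$ and $\partial_yf\in[0,\eta]$.

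Call a height $H\ge0$ *attainable* if there are such a $\psi$ and an oracle for the $x$-coordinate, with noise level $O(1)$, for which
$$\mathbb P(\psi(x_t)\ge H)\ge3/4\qquad\text{for each }t\in[T/2,T].$$
We require this for every predictable choice of the true partial derivative in $[\psi',2\psi']$. Clearly $H=0$ is attainable.

**Lemma 8.5.** *If $H$ is attainable, then some problem of the form (9), with i.i.d. additive noise in the $y$-coordinate, satisfies*
$$\big(\mathbb E\|\nabla f(\theta_t)\|_1\big)^2\gtrsim\min\Big\{1,\ N^a\,\frac{1+H}{\alpha T}\Big\}\qquad\text{for each }t\in[T/2,T].$$
*The constant does not depend on $\beta_1$ or $\epsilon\ge0$.*

*Proof.* Let $\chi=(1+1/q)/2$, so that $1/q<\chi<1$. Give the $y$-coordinate the noise $\xi_k=\pm R_k$ with independent fair signs, where
$$R_k=\max\big\{1,\ N^{1/q}\max\{1,NV_k\}^{-\chi}\big\}$$
and the $V_k$ are independent and uniform on $[0,1]$. Since $\chi q>1$, the $L^q$ norm of $R_k$ is $O(1)$.

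Let $m_t^\circ,u_t^\circ,\Delta_t^\circ$ be the values of $\widehat m_t,\widehat u_t,\Delta_t$ computed from this noise alone. Then $u_t^\circ\ge1$. The true gradient changes each of $m_t^\circ$ and $u_t^\circ$ by at most $\eta$, so
$$|\Delta_t-\Delta_t^\circ|\le2\eta\,(1+|m_t^\circ|)/u_t^\circ .$$

Let $u_{t,k}^\circ\in[1,u_t^\circ]$ be obtained from $u_t^\circ$ by replacing $R_k$ with $1$. We claim that
$$\mathbb E[1/u_{t,k}^\circ]\lesssim N^{-a}(N/n_t)^\chi. \tag{10}$$
This is trivial if $a=0$ or $n_t<4$. Otherwise let $V$ be the minimum of $V_l$ over the latest $\lceil n_t/2\rceil$ indices, excluding $k$. These indices have $\rho^{t-l}\ge c$, so $u_{t,k}^\circ\gtrsim N^a\max\{1,NV\}^{-\chi}$. Since $\mathbb EV\lesssim1/n_t$, Jensen's inequality gives (10).

Now $|m_t^\circ|\le\sum_k\mu_{t,k}R_k$, and $R_k$ is independent of $u_{t,k}^\circ$. Summing (10) over $t$ therefore gives
$$\mathbb E\sum_{t\le T}|\Delta_t-\Delta_t^\circ|\le C\eta TN^{-a}.$$
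Choose the largest $\eta\le1/2$ with $8C\alpha\eta^2TN^{-a}\le1+H$, and fix $t\in[T/2,T]$. The three events
$$\psi(x_t)\ge H,\qquad\sum_{k\le t}\Delta_k^\circ\le0,\qquad\alpha\eta\sum_{k\le t}|\Delta_k-\Delta_k^\circ|\le1+H$$
have probabilities at least $3/4$, $1/2$ and $7/8$. The second bound holds by symmetry of the signs, and the third by Markov's inequality. With probability at least $1/8$ all three occur. Then $2+\psi(x_t)+\eta y_t\ge1$, and so $\partial_yf(\theta_t)=\eta$. □

We now give three ways to attain a height.

**Lemma 8.6.** *The height $H=c\,\alpha T\,(N\log(N+1))^{-s}$ is attainable with convex $\psi$ and i.i.d. additive noise. This holds uniformly over $\beta_1\le\rho$ and $0\le\epsilon\le c(N\log(N+1))^{-s}$.*

*Proof.* Let $K=\lceil CN\log(N+1)\rceil$ and $\pi=1/(400K)$, with $C$ so large that $e^{-K/N}\le\pi/8$. If $K<T$, then $N<T$, and so $\beta_1^K\le\rho^K\le\pi/8$. If $K\ge T$, no gradient is ever $K$ steps old.

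Put $h=K^{-s}$ and $\psi(x)=h\varphi(1+x)\ge hx$. Let the noise be $-3h$ with probability $1-\pi$, and a *spike* $3h(1-\pi)/\pi$ otherwise. It has mean zero and $L^q$ norm $O(1)$. Ordinary gradients lie in $[-3h,-h]$, and gradients at spikes lie in $[h,3h/\pi]$. In particular $\widehat u_t\ge h$.

If there is no spike in $(t-K,t]$, then (1) gives $\widehat m_t\le-h/2$ and $\widehat u_t+\epsilon\le5h$, so $\Delta_t\le-1/10$. In any case, the spikes at least $K$ steps old contribute at most $1$ to $\Delta_t$. A spike of age $i$ contributes at most $\mu_{t,t-i}/(\omega_t\rho^i)$. With $K'=\min\{K,t\}$,
$$\sum_{i<K'}\frac{\mu_{t,t-i}}{\omega_t\rho^i}\le\frac1{\omega_t}\cdot\frac{\sum_{i<K'}\beta_1^i\rho^{-i}}{\sum_{i<K'}\beta_1^i}\le\frac1{\omega_t}\cdot\frac{K'}{\sum_{i<K'}\rho^i}\le2K .$$
The second inequality holds because the weighted mean of the increasing sequence $\rho^{-i}$ increases with $\beta_1$. The third uses $1/\omega_t\le\sum_{i<t}\rho^i$.

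It follows that $\mathbb E(\Delta_t+1/10)_+\le4\pi K=1/100$ for every $t$. By Markov's inequality, $x_t\ge\alpha t/20$ with probability at least $3/4$. □

For the other constructions, say that the oracle *delivers $e$ with risk $\pi$* if it returns $e$ with probability $1-\pi$ and $e+(\partial_xf-e)/\pi$ otherwise. The second outcome is a *failure*. This oracle is unbiased, and its noise has $L^q$ norm at most $2|\partial_xf-e|\pi^{-s}$.

Let $\tau=T^{-3}$. Call a step *quiet* if $\psi'\le\tau$ at the query point. In a quiet step we can deliver $0$ or $-\tau$ with risk $T^{-2}$ and noise level $O(1)$. A failure in a quiet step has total probability at most $1/T$. On that event the oracle returns exact gradients from then on, and we disregard it below.

A *ramp* of length $D$ and slope $h\le\min\{1,D\}$ is an interval of length $D$ on which the graph of $\psi'$ is a symmetric triangle of height $h$. The function $\psi$ rises by $hD/2$ across it. Outside the ramps $\psi'=0$, and $\psi=0$ for $x\le0$.

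**Lemma 8.7.** *The height $H=cT\min\{\alpha^2,\alpha\}$ is attainable.*

*Proof.* Deliver $-\tau$ at every step. Then $x_t=Dt$ with $D=\alpha\tau/(\tau+\epsilon)\asymp\alpha$. Place a ramp of slope $\min\{1,D\}$ between each pair of consecutive points. Every step is then quiet. □

**Lemma 8.8.** *Let $p<\infty$, let $N$ exceed a sufficiently large constant, and let $n$ be an integer with $1\le n\le\min\{N,cT\}$. Put*
$$\nu=(n/N)^{1-1/p},\qquad D=\alpha N\nu,\qquad h=\min\{D,n^{-s}\}.$$
*If $h\ge1/T$, then the height $H=c\,\alpha T\,h\nu/\Lambda^2$ is attainable.*

*Proof.* By (2), a single step has length $O(\alpha N^{1/p})$. The same bound holds for the total distance traveled while zeros are delivered. Choose $F=C_1\alpha N^{1/p}$ so that both are at most $F/3$. On $x\ge0$, alternate flat intervals of length $F$ with ramps of length $D$ and slope $h$, starting with a flat interval.

Deliver zeros until time $\lfloor T/4\rfloor$. From then on $\omega_t\asymp N^{-1/p}$, and the oracle repeats the cycle described below. At the start of a cycle, $x$ lies on the flat interval before the current ramp, or at the foot of that ramp where $\psi'\le\tau$. All earlier gradients together contribute at most $T^{-4}$ to $|\widehat m|$ and to $\widehat u$.

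*Climb.* Deliver $-\tau$ until $x$ passes the ramp or a failure occurs. In steps that are not quiet, use risk $\pi=1/(100C_2n)$, where $C_2$ is chosen below. The noise level is $O(1)$ because $h\le n^{-s}$.

At the $i$-th step of the climb, $-\widehat m\gtrsim\tau$ and $\widehat u+\epsilon\lesssim\tau(i/N)^{1/p}$. So $x$ advances by at least $c\alpha(N/i)^{1/p}$. We have
$$\sum_{i\le C_2n}i^{-1/p}\ge n^{1-1/p}\log C_2,\qquad F+D\le(1+C_1)\,\alpha N^{1/p}n^{1-1/p}.$$
For a large integer $C_2$, the climb therefore ends within $C_2n$ steps. It fails with conditional probability at most $1/100$.

*Slide, after a failure only.* The failed gradient is at least $99C_2n\tau$, while the earlier gradients of this climb have total magnitude at most $C_2n\tau$. It therefore makes $\widehat m$ positive and moves $x$ back by at least $c\alpha N^{1/p}\ge cD/n$. If $x$ is now on the upper half of the ramp, then $\psi'(x)\ge ch/n>\tau$.

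Return exact gradients until $\psi'(x)\le\tau$. During this time $\widehat m$ stays positive and $x$ decreases. The slide thus ends at the foot of the ramp, or within distance $F/3$ of it on the preceding flat interval.

To bound its duration, divide the part of the ramp where $\psi'>\tau$ into $O(\Lambda)$ intervals, on each of which $\psi'$ lies in some range $[\lambda,2\lambda]$ with $\lambda\ge\tau$. All gradients so far are $O(T)$. After $CN\Lambda$ steps in one interval, we therefore have $\widehat u+\epsilon\lesssim\lambda\lesssim\widehat m$, and each step has length at least $c\alpha$. Since $D\le\alpha N$, the interval is left after $O(N)$ further steps. The slide lasts $O(N\Lambda^2)$ steps.

*Rest.* Deliver zeros for $CN\Lambda$ steps. Momentum carries $x$ at most $F/3$ further, forward after a success and backward after a slide. All these steps are therefore quiet, and they restore the conditions for the next cycle.

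If $N=T$, the waiting times above exceed the horizon, and only the first climb is used. The first climb always ends by time $T/2$. Hence at least $\max\{1,\lfloor cT/(N\Lambda^2)\rfloor\}$ climbs are completed by then. By Markov's inequality, at least half of this many succeed with probability at least $0.98$. The iterate never returns to a ramp that it has passed, and each success adds $hD/2=\alpha Nh\nu/2$ to $\psi$. □

**Proof of the lower bounds in Theorems 4.1 and 4.2.** Fix $\alpha$ and $\rho$, and let $E=\sup_{\mathcal P_q}\mathrm{Err}_T^2$. Lemma 8.5, combined with Lemmas 8.6 and 8.7, gives

$$E\gtrsim\min\{1,\ N^{a-s}\log^{-s}(N+1)\}, \tag{11}$$

$$E\gtrsim\min\Big\{1,\ N^a\Big(\frac1{\alpha T}+\min\{\alpha,1\}\Big)\Big\}\gtrsim\min\{1,\ N^aT^{-1/2}\}. \tag{12}$$

The problem behind (11) is convex and has i.i.d. additive noise. Its bound holds at each $t\in[T/2,T]$, uniformly in $\beta_1$. For $p=\infty$ and $q=2$ we have $a=s=1/2$, and Theorem 4.2 follows from $N\le T$.

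*The case $p\ge q$.* If $a>s$, then (11) gives $E\ge c$. If $a=s$, it gives $E\gtrsim\Lambda^{-s}$. Suppose that $a<s$. For $q\le2$, (11) gives $E\gtrapprox T^{a-s}$. For $q>2$, use (11) when $N\le T^{1/(2s)}$ and (12) otherwise. Both give $E\gtrapprox T^{(a-s)/(2s)}$.

*The case $2\le p\le q$.* This is (12).

*The case $p<\min\{2,q\}$.* Here $a=0$. Put
$$E_0=\min\{T^{1/p-1},\ T^{-s/(1+2s)}\}=T^{-2\kappa}\ge T^{-1/2}.$$
By (11) and (12), we may assume that $N^{-s}\le E_0$ and $\alpha\ge1/(TE_0)$. In particular $N$ is large.

For real $n\in[1,N]$, the quantity $n^{-s}\nu=n^{1/q-1/p}N^{1/p-1}$ decreases from $N^{1/p-1}\ge E_0$ to $N^{-s}\le E_0$. Choose $n$ so that it equals $E_0$. Then
$$D\nu=\alpha N\nu^2\ge E_0\,\frac{Nn^{2s}}{T}.$$

For fixed $E_0$, the quantity $Nn^{2s}$ is a constant times a power of $N$. Its minimum over $N\in[E_0^{-1/s},T]$ is therefore attained at an endpoint. At $N=T$ it is at least $T$, since $n\ge1$. At $N=E_0^{-1/s}$ we have $n=N$, and it equals $E_0^{-(1+2s)/s}\ge T$.

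Thus $h\nu=\min\{D\nu,n^{-s}\nu\}\ge E_0$. Replacing $n$ by $\lceil c'n\rceil$, for a small constant $c'$, changes $h$ and $\nu$ only by constant factors and meets the hypotheses of Lemma 8.8. Lemma 8.5 then gives $E\gtrsim E_0/\Lambda^2$. □

### 8.3 PROOFS OF THE EXTENSIONS

**Proof of Theorem 6.1.** The norms are monotone in absolute values, and $1/t\le\omega_t\le1$. Repeat the proof of Lemma 8.5 with $N=T$ and $q=2$, using
$$u_{t,k}^\circ\ge\max\Big\{1,\ \omega_T\max_{l\le t,\ l\ne k}R_l\Big\}.$$
The lemma then holds with $N^a$ replaced by $\max\{1,\omega_T\sqrt T\}$.

Use the construction of Lemma 8.6 with $K=T$. With probability at least $3/4$ there is no spike, and then $\Delta_t\le-1/4$ throughout. So $H=c\alpha\sqrt T$ is attainable, which gives the bound $\omega_T$.

For the other bound, deliver $-\tau$ at time $t_0=\lfloor T/2\rfloor$ and zero at all other times. Step $t_0$ has length $D\gtrsim\alpha/\omega_{t_0}$, since $\tau\omega_{t_0}\ge T^{-4}$. Place a single ramp of slope $\min\{1,D\}$ on $[0,D]$. All steps are quiet, and the height attained satisfies $1+H\gtrsim D$. This gives the bound $1/(T\omega_{t_0})$. □

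**Proof of Theorem 6.2.** In the proof of Lemma 8.5, take instead
$$R_k=\max\big\{1,\ (\Lambda\max\{V_k,1/T\})^{-1/2}\big\}.$$
Then $\mathbb ER_k^2\le3$, and (10) becomes $\mathbb E[1/u_{t,k}^\circ]\lesssim\sqrt{\Lambda/n_t}$. Weighting each step by $\alpha_t$, the same proof gives
$$\big(\mathbb E\|\nabla f(\theta_T)\|_1\big)^2\gtrsim\min\Big\{1,\ \frac{1+H}{\sqrt\Lambda\,S}\Big\},\qquad S=\sum_{t\le T}\frac{\alpha_t}{\sqrt{n_t}},$$
whenever $\mathbb P(\psi(x_T)\ge H)\ge3/4$. It suffices to achieve $1+H\gtrsim S/\Lambda$.

Suppose that the steps $t\ge N$ contribute at least half of $S$. The bound on $\mathbb E(\Delta_t+1/10)_+$ in Lemma 8.6 holds for each $t$, so we may take $H\gtrsim(N\Lambda)^{-1/2}\sum_t\alpha_t\gtrsim S/\sqrt\Lambda$.

Otherwise, splitting the steps $t<N$ into dyadic blocks yields an $n$ with $\sum_{t\le n}\alpha_t\gtrsim\sqrt n\,S/\Lambda$. Deliver $-\tau$ at every step, with risk $1/(8n)$ during the first $n$ steps and risk $T^{-2}$ afterwards. Return exact gradients after any failure. If no failure occurs, then $x_n=D$ with $D=\frac{\tau}{\tau+\epsilon}\sum_{t\le n}\alpha_t$.

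Place a single ramp of slope $\min\{D,n^{-1/2}\}$ on $[0,D]$. The variance is $O(1)$, the steps after the first $n$ are quiet, and $1+H\gtrsim D/\sqrt n\gtrsim S/\Lambda$. □
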